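# The sharp convergence rate of event-triggered primal-dual optimization with metric subregularity condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case convergence rate of the continuous-time distributed primal-dual algorithm with dynamic event-triggered communication (DETC). Suppose that the local costs are convex with $l$-Lipschitz gradients, the primal-dual map is $\kappa$-metrically subregular, and the weighted undirected graph has Laplacian norm at most $\sigma$. The agents use identical triggers, with thresholds proportional to $e^{-bt}$ and an internal decay rate above $b$. The available bound on the time constant is quadratic in $\kappa$. When $\kappa\sigma$ and $\kappa l$ exceed absolute constants and $l\le 2\kappa^2\sigma^3$, we prove that the worst-case time constant over all such costs and graphs is

$$\max\Big\{\frac1b,\ \frac{2^{5/3}}{3}\,l^{1/3}\kappa^{4/3}+O(\kappa)\Big\}.$$

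We obtain the corresponding formula for larger $l$ as well. The worst-case instance is equally slow under every schedule of simultaneous broadcasts, and it gives a lower bound on their number. Finally, we show that rings with unit weights asymptotically attain the leading constant.

**Keywords:** Distributed optimization, Event-triggered, Metric subregularity, Worst-case rate, Lower bound

## 1 Introduction

Estimation, learning and control over networks often require agents to minimize a sum of private costs by talking only to their neighbors. A basic continuous-time method for this task is the primal-dual algorithm of Wang and Elia [1], in which each agent feeds back the consensus error and its integral. On undirected connected graphs, convexity suffices for its asymptotic convergence [2].

The speed of convergence without strong convexity has received sustained attention. In [3], exponential convergence was derived from metric subregularity of the primal-dual map. Exponential stability of this and related flows was later obtained under the restricted secant inequality [4], partial strong convexity [5], and structural conditions for multi-block problems [6]. Tight rates are known in other settings, including primal-dual dynamics with strongly convex costs [7] and gradient tracking [8]. Under metric subregularity with constant $\kappa$, the standard analysis gives a time constant of order $\kappa^2$. For the primal-dual hybrid gradient method, [9] showed that this order is tight.

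Event-triggered communication replaces the continuous exchange of states by occasional broadcasts [10]. Two common ingredients are exponentially decaying thresholds [11] and internal dynamic variables [12]. Yu, Chen, Fan and Cheng [13] combined both with the algorithm of [3]. The proof of their Theorem 1 and their Remark 4 give the time constant

$$\max\Big\{\frac4b,\ \frac23\,\kappa^2(2l+13\sigma)\Big\},\tag{1}$$

where $b$ is the decay rate of the thresholds, $l$ is the Lipschitz constant of the gradients, and $\sigma$ bounds the Laplacian norm. We know of no graph-independent bound for this algorithm with a smaller power of $\kappa$, even with continuous communication, and of no lower bound matching (1).

We determine how far (1) can be improved. The answer is expressed through

$$\tau(\lambda)=2\Big(\frac{\lambda^2}{l}+\frac1{\kappa^2\lambda}\Big)^{-1},\qquad \lambda_*=\min\Big\{\sigma,\Big(\frac l{2\kappa^2}\Big)^{1/3}\Big\},\qquad \tau_*=\tau(\lambda_*).\tag{2}$$

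The number $\tau_*$ is the maximum of $\tau$ on $(0,\sigma]$. It is at most $\frac{2^{5/3}}3l^{1/3}\kappa^{4/3}$, with equality when $l\le2\kappa^2\sigma^3$. Our contributions are the following.

1) For every Zeno-free trigger with errors $O(e^{-bt})$, the time constant is at most $\max\{1/b,\tau_*+64\kappa\}$. Compared with [13], the power of $\kappa$ drops from $2$ to $4/3$, and $4/b$ becomes $1/b$.

2) If $\kappa\lambda_*\ge101$, a two-agent quadratic problem has time constant at least $\tau_*-4\kappa$ under every schedule of simultaneous broadcasts. Such a schedule needs at least $(\kappa\lambda_*-1)^2\ln\frac1{2\varepsilon}$ broadcasts per agent to reach relative accuracy $\varepsilon$. For the DETC of [13] with identical parameters and internal decay rate above $b$, the term $1/b$ is sharp too.

3) On each fixed graph, as $\kappa\to\infty$ and $l/\kappa\to\infty$ with $b$ fixed, we determine the worst-case time constant within a factor $2+o(1)$. It is governed by the Laplacian eigenvalue that maximizes $\tau$, which can lie in the interior of the spectrum. This lower bound allows asynchronous broadcasts.

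Sect. 2 collects preliminaries, and Sect. 3 states the problem and the algorithm. Sect. 4 proves the upper and lower bounds. Sect. 5 applies them to rings, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\mathrm{col}\{\cdot\}$ for stacking. The pseudoinverse of $M$ is $M^\dagger$, and the conjugate transpose of $v$ is $v^{\mathsf H}$. The distance from $z$ to a set $\mathcal Z$ is $d(z,\mathcal Z)$.

### 2.2 Metric subregularity and cocoercivity

**Definition 1** (see [3]) A map $H$ with $H(z^*)=0$ is $\kappa$-metrically subregular at $(z^*,0)$ if $d(z,H^{-1}(0))\le\kappa\|H(z)\|$ on a neighborhood of $z^*$.

If $\psi$ is convex and $\nabla\psi$ is $l$-Lipschitz on an open convex set, then on that set

$$\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\ge\tfrac1l\|\nabla\psi(x)-\nabla\psi(y)\|^2.\tag{3}$$

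For $C^2$ functions, this holds because the average Hessian along the segment lies between $0$ and $lI$. The general case follows by mollification.

### 2.3 Perturbation lemma

**Lemma 1** *Let $S$ be a normal matrix with a simple eigenvalue $\omega_0$ and unit eigenvector $v_0$. Suppose that the other eigenvalues are at distance at least $g$ from $\omega_0$, and that $\|E\|\le\varrho<g/2$. Then $S+E$ has an eigenvalue $\omega$ with $|\omega-\omega_0|\le\varrho$. The component orthogonal to $v_0$ of a corresponding unit eigenvector has norm at most $\varrho/(g-\varrho)$.*

*Proof* By the Bauer–Fike theorem [14], every eigenvalue of $S+tE$, $0\le t\le1$, is within $\varrho$ of an eigenvalue of $S$. The disc around $\omega_0$ is disjoint from the other discs, so by continuity it always contains an eigenvalue. The last claim follows by projecting $(S-\omega I)v=-Ev$ onto $v_0^\perp$. □

### 2.4 Graph theory

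Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes with positive edge weights, and let $L$ be its Laplacian. We denote the set of positive eigenvalues of $L$ by $\Lambda$, and its smallest element by $\lambda_2$. Put $\bar L=L\otimes I_n$, and let $\Pi$ be the orthogonal projection onto the range of $\bar L$.

## 3 Problem formulation and algorithm

### 3.1 Problem formulation

The agents solve

$$\min_{x\in\mathbb R^{Nn}}\ \psi(x)=\sum_{i=1}^N\psi_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N.\tag{4}$$

For $z=\mathrm{col}\{x,q\}$, define

$$H(z)=\mathrm{col}\{\nabla\psi(x)+\bar Lx+\bar Lq,\,-\bar Lx\},\qquad\mathcal Z^*=H^{-1}(0).$$

**Assumption 1** Each $\psi_i$ is convex with a locally Lipschitz gradient. The solution set $X^*$ of (4) is nonempty, and $\nabla\psi$ is $l$-Lipschitz near each of its points.

**Assumption 2** $\mathcal G$ is a weighted graph as in Sect. 2.4, with $\|L\|\le\sigma$.

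**Assumption 3** $H$ is $\kappa$-metrically subregular at $(z^*,0)$ for every $z^*\in\mathcal Z^*$.

The constants $\kappa,l,\sigma$ are called $k_0,l_0,\sigma_0$ in [13]. As in [3], we impose subregularity on the map without sampling errors.

The optimality conditions of (4) provide a zero $\mathrm{col}\{x^\circ,q^\circ\}$ of $H$. Every $x^*\in X^*$ minimizes $\psi+\langle q^\circ,\bar L\,\cdot\,\rangle$, so

$$\nabla\psi=-\bar Lq^\circ\ \text{ on }X^*,\qquad\mathcal Z^*=X^*\times(q^\circ+\ker\bar L).\tag{5}$$

Perturbing $q^\circ$ along an eigenvector of $\bar L$ in Assumption 3 shows that

$$\kappa\lambda\ge1\quad\text{for all }\lambda\in\Lambda.\tag{6}$$

### 3.2 Algorithm

A *schedule* assigns to each agent a locally finite set of broadcast times containing $0$. Let $\hat x_i,\hat q_i$ be the values most recently broadcast by agent $i$. The update law of [13] is

$$\dot x=-\nabla\psi(x)-\bar L\hat x-\bar L\hat q,\qquad\dot q=\bar L\hat x.\tag{7}$$

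Put $\hat z=\mathrm{col}\{\hat x,\hat q\}$. Our upper bound uses only the condition

$$\|\hat z(t)-z(t)\|\le\bar a\,e^{-bt},\qquad\bar a\ge0,\ b>0.\tag{8}$$

Under (8), system (7) reads

$$\dot z=-H(z)+\delta(t),\qquad\|\delta(t)\|\le2\sigma\bar a\,e^{-bt}.\tag{9}$$

We call $\dot z=-H(z)$ the *nominal flow*. Since $H$ is monotone, any nominal solution $\tilde z$ satisfies

$$\|z(t)-\tilde z(t)\|\le\|z(t_0)-\tilde z(t_0)\|+\frac{2\sigma\bar a}b\,e^{-bt_0},\qquad t\ge t_0.\tag{10}$$

The DETC of [13], with the same parameters for all agents and both thresholds, is as follows. Agent $i$ broadcasts as soon as

$$\eta_i+\theta\max\{\|\hat x_i-x_i\|,\|\hat q_i-q_i\|\}=ae^{-bt},\quad\text{where}\quad\dot\eta_i=-\beta\eta_i+\|\hat x_i-x_i\|.\tag{11}$$

We take $\theta>0$, $\beta>b$, and $\eta_i(0)=\eta_0\in[0,a)$.

*Remark 1* Some restriction on $\beta$ is needed. If $\beta<b$ and $\eta_0>0$, then $\eta_i(t)\ge\eta_0e^{-\beta t}$ overtakes $ae^{-bt}$, and the rule cannot be executed for all time.

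**Lemma 2** *Under Assumptions 1–2, rule (11) has no Zeno behavior and satisfies (8). There is $c_0>0$ such that an agent broadcasting at time $t>0$ has moved by at least $c_0e^{-bt}$ since its previous broadcast.*

*Proof* As long as the execution exists, $\eta_i\ge0$, so (8) holds with $\bar a=a\sqrt{2N}/\theta$. The function $\tilde\eta_i=e^{bt}\eta_i$ satisfies $\dot{\tilde\eta}_i\le-(\beta-b)\tilde\eta_i+(a-\tilde\eta_i)/\theta$. Hence

$$\tilde\eta_i\le a_0:=\max\Big\{\eta_0,\frac a{1+\theta(\beta-b)}\Big\}<a,$$

and we may take $c_0=(a-a_0)/\theta$. By (10) with $\tilde z$ an equilibrium, $z$ is bounded, and therefore so is $\dot z$. Thus broadcasts cannot accumulate in finite time. □

We measure speed by the *time constant*

$$T(z)=\inf\{T>0:\ d(z(t),\mathcal Z^*)=O(e^{-t/T})\},\qquad\inf\emptyset=\infty.$$

## 4 Main results

### 4.1 Upper bound

Define

$$\tau_{\mathcal G}=\max_{\lambda\in\Lambda}\tau(\lambda),\qquad\rho=\frac1{\min\{\tau_*,2\tau_{\mathcal G}\}},$$

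$$\alpha_\lambda=\min\Big\{\frac{\lambda^2}l,6\rho\Big\},\qquad\nu_\lambda=\min\Big\{\frac1{\kappa^2\lambda},6\rho\Big\}.$$

The next lemma selects the weights of the Lyapunov function.

**Lemma 3** *There are $A,B>0$ with $A^2+B^2=1$ such that $(A\sqrt{\alpha_\lambda}+B\sqrt{\nu_\lambda})^2\ge2\rho$ for all $\lambda\in\Lambda$.*

*Proof* If $\rho=1/(2\tau_{\mathcal G})$, take $A^2=B^2=1/2$. The square is at least $(\alpha_\lambda+\nu_\lambda)/2\ge\min\{1/\tau(\lambda),3\rho\}\ge2\rho$.

If $\rho=1/\tau_*$, take $A^2=\lambda_*^2/(2\rho l)$ and $B^2=1/(2\rho\kappa^2\lambda_*)$. Then $A^2\le1/3$, with equality if $\lambda_*<\sigma$. For $t=\lambda/\lambda_*$, convexity of $t^{-1/2}$ gives

$$\frac1{\sqrt{2\rho}}\Big(\frac{A\lambda}{\sqrt l}+\frac B{\kappa\sqrt\lambda}\Big)=A^2t+B^2t^{-1/2}\ge1+\Big(A^2-\frac{B^2}2\Big)(t-1)\ge1.$$

The last step holds because $A^2\le B^2/2$, with equality whenever $t>1$. This proves the claim when neither truncation at $6\rho$ is active. If $\nu_\lambda=6\rho$, then $B^2\nu_\lambda\ge4\rho$. If $\alpha_\lambda=6\rho$, then $\lambda>\lambda_*$, so $A^2\alpha_\lambda=2\rho$. □

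Call an open ball centered in $\mathcal Z^*$ *regular* if the Lipschitz bound of Assumption 1 and the inequality of Assumption 3 hold throughout it. Such a ball is invariant under the nominal flow and under projection onto $\mathcal Z^*$.

**Lemma 4** *Under Assumptions 1–3, every nominal solution starting in a regular ball satisfies*

$$d(z(t),\mathcal Z^*)\le\kappa\sqrt{1+64\kappa\rho}\;\|H(z(0))\|\exp\Big(-\frac t{\rho^{-1}+64\kappa}\Big).$$

*Proof* Let $\mathrm{col}\{x^*,q^*\}$ be the projection of $z(t)$ onto $\mathcal Z^*$. Put

$$d=d(z,\mathcal Z^*),\quad p=q-q^*=\Pi(q-q^\circ),\quad g=\nabla\psi(x)-\nabla\psi(x^\circ),\quad u=\dot x,\quad v=\dot p.$$

Then $\|H\|^2=\|u\|^2+\|v\|^2$. The function $g$ is locally Lipschitz in time, and almost everywhere

$$u=-g-\bar Lx-\bar Lp,\quad v=\bar Lx,\qquad\dot u=-\dot g-\bar Lu-\bar Lv,\quad\dot v=\bar Lu.\tag{12}$$

By (3) and (5), $\langle g,x-x^*\rangle\ge\|g\|^2/l$. Applying (3) to difference quotients gives $\langle\dot g,u\rangle\ge\|\dot g\|^2/l$. The gradient of $d^2$ is $2\,\mathrm{col}\{x-x^*,p\}$, so

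$$(d^2)'\le-\tfrac2l\|g\|^2-2\langle x,\bar Lx\rangle,\qquad(\|H\|^2)'\le-\tfrac2l\|\dot g\|^2-2\langle u,\bar Lu\rangle.\tag{13}$$

*Step 1: damping of the dual variable.* On a vector, the subscript $\lambda$ denotes projection onto the $\lambda$-eigenspace of $\bar L$. Sums run over $\Lambda$. Let $\Phi(x,p)=2\langle x,p\rangle+\|p\|^2$, which lies between $-\|x\|^2$ and $2(\|x\|^2+\|p\|^2)$. By (12),

$$\Phi(x_\lambda,p_\lambda)'=-2\langle g_\lambda,p_\lambda\rangle-2\lambda\|p_\lambda\|^2+2\lambda\|x_\lambda\|^2\le\frac{\|g_\lambda\|^2}\lambda-\lambda\|p_\lambda\|^2+2\lambda\|x_\lambda\|^2.$$

The same inequality holds with $(u,v,\dot g)$ in place of $(x,p,g)$. Define

$$V_0=(1+12\kappa\rho)d^2+\sum\frac{2\alpha_\lambda}\lambda\Phi(x_\lambda,p_\lambda),$$

$$V_1=(1+12\kappa\rho)\|H\|^2+\sum\frac{2\alpha_\lambda}\lambda\Phi(u_\lambda,v_\lambda).$$

We have $\alpha_\lambda/\lambda^2\le1/l$, and $\alpha_\lambda/\lambda\le6\kappa\rho$ by (6). Together with (13), this gives

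$$d^2\le V_0\le(1+36\kappa\rho)d^2,\qquad\|H\|^2\le V_1\le(1+36\kappa\rho)\|H\|^2,\tag{14}$$

$$\dot V_0\le-2\sum\big(\lambda\|x_\lambda\|^2+\alpha_\lambda\|p_\lambda\|^2\big),\qquad\dot V_1\le-2\sum\big(\lambda\|u_\lambda\|^2+\alpha_\lambda\|v_\lambda\|^2\big).\tag{15}$$

*Step 2: combining the two estimates.* Since $v_\lambda=\lambda x_\lambda$ and $\dot v_\lambda=\lambda u_\lambda$,

$$\kappa^{-2}\lambda\|x_\lambda\|^2\ge\nu_\lambda\|v_\lambda\|^2,\qquad\lambda\|u_\lambda\|^2\ge\kappa^2\nu_\lambda\|\dot v_\lambda\|^2.$$

Put $k_\lambda=2AB\sqrt{\alpha_\lambda\nu_\lambda}\le6\rho$. Young's inequality gives

$$A^2\kappa^2\nu_\lambda\|\dot v_\lambda\|^2+B^2\kappa^{-2}\alpha_\lambda\|p_\lambda\|^2\ge-k_\lambda\langle p_\lambda,\dot v_\lambda\rangle=k_\lambda\|v_\lambda\|^2-k_\lambda\langle p_\lambda,v_\lambda\rangle'.$$

By (15) and Lemma 3, the function $V_2=A^2V_1+B^2\kappa^{-2}V_0-2\sum k_\lambda\langle p_\lambda,v_\lambda\rangle$ therefore satisfies

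$$\dot V_2\le-2\sum\big(A\sqrt{\alpha_\lambda}+B\sqrt{\nu_\lambda}\big)^2\|v_\lambda\|^2\le-4\rho\|v\|^2.\tag{16}$$

*Step 3: the primal velocity.* Let

$$P=\psi(x)-\psi(x^\circ)+\tfrac12\langle x,\bar Lx\rangle+\langle q,\bar Lx\rangle,\qquad\text{so that}\quad\dot P=\|v\|^2-\|u\|^2.\tag{17}$$

The gradient inequalities for $\psi$ at $x^*$ and at $x$ give $\langle p,v\rangle\le P\le-\langle u,x-x^*\rangle$. Hence $|P|\le d\|H\|$, and Assumption 3 yields

$$\Big|2\rho P-2\sum k_\lambda\langle p_\lambda,v_\lambda\rangle\Big|\le14\rho\,d\|H\|\le14\kappa\rho\|H\|^2.$$

Set $V=V_2+2\rho P+14\kappa\rho\|H\|^2$. From (13), (14), (16), (17) and $d\le\kappa\|H\|$, we obtain

$$\kappa^{-2}d^2\le V\le(1+64\kappa\rho)\|H\|^2,\qquad\dot V\le-2\rho\|H\|^2.$$

Thus $\dot V\le-2V/(\rho^{-1}+64\kappa)$, and the claim follows. □

*Remark 2* The functions $d^2$ and $P$ come from the analyses in [3, 13]. The squared residual is the Krasovskii function used in [15], and primal-dual cross terms appear in [16] and [4]. The improvement comes from applying cocoercivity to both the state and its derivative, with cross terms weighted separately for each Laplacian eigenvalue.

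**Theorem 1** *Under Assumptions 1–3, let $z$ solve (7) with a schedule satisfying (8). Then $z(t)$ converges to a point of $\mathcal Z^*$, and*

$$T(z)\le\max\Big\{\frac1b,\ \min\{\tau_*,2\tau_{\mathcal G}\}+64\kappa\Big\}.$$

*For the nominal flow, the same holds without the term $1/b$.*

*Proof* First consider a nominal solution. For fixed $z^*\in\mathcal Z^*$, we have $(\|z-z^*\|^2)'\le-2\langle x,\bar Lx\rangle$. So the solution is bounded and $\bar Lx$ is square integrable. Identity (17) holds globally and $P$ is bounded, so $\dot x$ is square integrable too. Hence $H(z(t))\to0$ along a sequence of times, and there is a cluster point in $\mathcal Z^*$. The distance to this point is nonincreasing, so the solution converges to it. Lemma 4 now gives the nominal statement.

Next let $z$ solve (7). Apply (10) with $\tilde z(t_0)=z(t_0)$. Then $z$ is bounded, and all its cluster points lie within $2\sigma\bar ae^{-bt_0}/b$ of a single point of $\mathcal Z^*$. Letting $t_0\to\infty$ shows that $z$ converges to a point of $\mathcal Z^*$.

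Eventually $z(t)$ stays in a regular ball, where $\|H(z)\|\le(l+2\sigma)d(z,\mathcal Z^*)$. Write $d(t)=d(z(t),\mathcal Z^*)$ and $T_1=\rho^{-1}+64\kappa$. By (10) and Lemma 4, there are constants $C_1,C_2$ such that

$$d(t+h)\le C_1e^{-h/T_1}d(t)+C_2e^{-bt}$$

for all large $t$ and all $h\ge0$. Given $T>\max\{1/b,T_1\}$, fix $h>0$ with $C_1e^{-h/T_1}\le\frac12e^{-h/T}$. Then $\tilde d(t)=e^{t/T}d(t)$ obeys $\tilde d(t+h)\le\frac12\tilde d(t)+C_2e^{h/T}$, so it is bounded. □

### 4.2 Matching lower bound

A schedule is *synchronous* if all agents broadcast at the same instants. These instants may be chosen with full knowledge of the problem, and need not satisfy (8). Let $K(t)$ be their number in $[0,t)$.

Our instance consists of squared distances to two nearly parallel lines, a configuration known to slow down projection methods [17].

**Theorem 2** *Suppose that $\kappa\lambda_*\ge101$. There is a problem with $N=n=2$ and quadratic costs satisfying Assumptions 1–3, and an initial state outside $\mathcal Z^*$, such that every synchronous schedule in (7) gives*

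$$\frac{d(z(t),\mathcal Z^*)}{d(z(0),\mathcal Z^*)}\ge\frac12\exp\Big(-\min\Big\{\frac t{\tau_*-4\kappa},\ \frac{K(t)}{(\kappa\lambda_*-1)^2}\Big\}\Big),\qquad t\ge0.\tag{18}$$

*Proof* Put

$$\lambda=\lambda_*,\qquad s=\frac1{\kappa\lambda-1}\le\frac1{100},\qquad c=\sqrt{1-s^2},\qquad m=\frac\lambda l\le\frac1{2\kappa^2\lambda^2}\le\frac{s^2}2.$$

Join the agents by an edge of weight $\lambda/2$. With $J=\mathrm{diag}(1,-1)$, let

$$\psi_1(x)=\frac l2\big(cx^{(2)}-sx^{(1)}\big)^2,\qquad\psi_2(x)=\psi_1(Jx).$$

Assumptions 1–2 hold, and $\mathcal Z^*=\{0\}\times\ker\bar L$.

*Step 1: subregularity.* The state space is the orthogonal sum of the $H$-invariant subspaces $\mathcal S_\pm=\{x_2=\pm Jx_1,\ q_2=\pm Jq_1\}$. On $\mathcal S_+$, write

$$x_1=\xi(c,s)^\top+r(-s,c)^\top,\qquad y=s\xi+cr,\qquad p=q_1^{(2)}.$$

Then $d(z,\mathcal Z^*)^2=2(\xi^2+r^2+p^2)$. On the orthogonal complement of its kernel, $H/\lambda$ acts by

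$$(\xi,r,p)\mapsto\big(s(y+p),\ r/m+c(y+p),\ -y\big).$$

The inverse of this map is

$$\frac1s\begin{pmatrix}0&0&-1\\0&0&0\\1&0&0\end{pmatrix}+\begin{pmatrix}mc^2/s^2&-mc/s&0\\-mc/s&m&0\\0&0&1\end{pmatrix}.$$

Its norm is at most $1/s+\max\{m/s^2,1\}=\kappa\lambda$. On $\mathcal S_-$, write $x_1=\xi(c,s)^\top+r(s,-c)^\top$ and $p=q_1^{(1)}$. The same formulas hold with $s$ and $c$ exchanged, giving a norm of at most $1/c+1\le\kappa\lambda$. Thus Assumption 3 holds globally.

*Step 2: motion between broadcasts.* A synchronous execution starting in $\mathcal S_+$ stays there. In the time variable $\lambda t$,

$$\xi'=-s(\hat y+\hat p),\qquad r'=-r/m-c(\hat y+\hat p),\qquad p'=\hat y.$$

Put $w=(\xi,p)^\top$, $f=r/m+c(y+p)$ and $\iota=1/(1+c^2m)$. Then $y=\iota(s\xi-c^2mp+cmf)$.

Let plain symbols denote values at a broadcast. Let a superscript $+$ denote values a scaled time $h>0$ later, no later than the next broadcast. With $\chi=1-e^{-h/m}\ge h/(h+m)$, integration gives $r^+=r-m\chi f$ and

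$$w^+=(I+hF)w+h\iota cmf\begin{pmatrix}-s\\1\end{pmatrix},\qquad F=\iota\begin{pmatrix}-s^2&-s\\s&-c^2m\end{pmatrix},\tag{19}$$

$$f^+=\big(1-\chi(1+c^2m)\big)f+hc(c^2y-s^2p).\tag{20}$$

Define a Euclidean norm by

$$|w|_*^2=\frac{\det[w,Fw]}{\iota s}=\xi^2+p^2+\Big(s-\frac{c^2m}s\Big)\xi p.$$

The coefficient of $\xi p$ lies in $[0,s]$. Since $I+hF$ commutes with $F$, we have $|(I+hF)w|_*^2=\Delta|w|_*^2$, where

$$\Delta=\det(I+hF)=1-\iota(s^2+c^2m)h+\iota s^2h^2\le(1+sh)^2.$$

*Step 3: a quantity that cannot decrease quickly.* Put $R=|w|_*$ and $Q=R^2-f^2/64$. Suppose that $Q>0$, so $|f|<8R$. The last term of $w^+$ in (19) has norm $|\cdot|_*$ at most $hm|f|$. Therefore

$$\begin{aligned}(R^+)^2&\ge\Delta R^2-2(1+sh)hm|f|R\\&\ge\big[\Delta-16smh^2-256m^2h(h+m)\big]R^2-\frac{\chi f^2}{256},\end{aligned}$$

where we used $2hm|f|R\le\chi f^2/256+256h^2m^2R^2/\chi$.

Since $|\xi|,|p|\le1.01R$, we have

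$$|c^2y-s^2p|\le s|\xi|+(m+s^2)|p|+m|f|\le2sR.$$

So (20) gives $|f^+|\le(1-\chi/2)|f|+2shR$. By convexity of the square,

$$(f^+)^2\le(1-\chi/2)f^2+8s^2h(h+m)R^2.$$

Now use $\iota\ge0.99$, $16sm\le0.08s^2$ and $256m^2+s^2/8\le0.14s^2$. The estimates for $R^+$ and $f^+$ combine to

$$Q^+\ge\Gamma(h)R^2-(1-\chi/4)\frac{f^2}{64},\qquad\Gamma(h)=1-(s^2+m)h+\tfrac12s^2h^2.$$

The minimum of $\Gamma$ is at least $1-\frac98s^2$. Hence $1-\Gamma(h)\le2s^2\min\{h,1\}\le\chi/4$, and

$$Q^+\ge\Gamma(h)\,Q>0.\tag{21}$$

*Step 4: iteration.* We have $\Gamma(h)\ge1-\frac98s^2\ge e^{-2s^2}$. Also $\Gamma(h)\ge e^{-(s^2+m)h}$, because $(s^2+m)^2\le s^2$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Start in $\mathcal S_+$ with $\xi=1$, $q=0$ and $f=0$. Then $Q(0)=1$ and $|r(0)|\le ms$. Iterating (21) yields

$$Q(t)\ge\exp\big(-\min\{(s^2+m)\lambda t,\ 2s^2K(t)\}\big).$$

Moreover $d(z(t),\mathcal Z^*)^2\ge2Q(t)/1.01\ge\frac14Q(t)\,d(z(0),\mathcal Z^*)^2$. Finally, $\frac43\kappa^2\lambda\le\tau_*\le2\kappa^2\lambda$, so

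$$\frac2{(s^2+m)\lambda}\ge\tau_*\Big(1-\frac1{\kappa\lambda}\Big)^2\ge\tau_*-4\kappa>0.$$

This proves (18). □

**Corollary 1** *Suppose that $\kappa\lambda_*\ge101$, and fix the parameters of rule (11) as in Sect. 3.2. Let $T^*$ be the supremum of $T(z)$ over all dimensions, graphs, costs and initial states satisfying Assumptions 1–3. Then*

$$\max\{1/b,\ \tau_*-4\kappa\}\le T^*\le\max\{1/b,\ \tau_*+64\kappa\}.$$

*Proof* The upper bound follows from Lemma 2 and Theorem 1. In the instance of Theorem 2, both agents have equal error norms and equal internal variables. So (11) produces a synchronous schedule, and $T(z)\ge\tau_*-4\kappa$.

In this execution $q_1+q_2=0$, so $d(z,\mathcal Z^*)=\|z\|$. Suppose that $\|z(t)\|\le Ce^{-b't}$ for some $b'>b$. By Lemma 2, consecutive broadcast times satisfy $c_0e^{-bt_{k+1}}\le2Ce^{-b't_k}$. Thus $t_{k+1}\ge(b'/b)t_k-O(1)$. Since the times do not accumulate, $K(t)=O(\ln t)$. Then (18) bounds $\|z(t)\|$ below by a negative power of $t$, a contradiction. Hence $T(z)\ge1/b$. □

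*Remark 3* By (18), relative accuracy $\varepsilon$ requires at least $(\kappa\lambda_*-1)^2\ln\frac1{2\varepsilon}$ simultaneous broadcasts. This is of order $\min\{(\kappa\sigma)^2,(\kappa l)^{2/3}\}\ln(1/\varepsilon)$. The bound applies to rule (11), to periodic sampling, and to any centralized trigger that makes all agents broadcast together.

### 4.3 Lower bound on a prescribed graph

Theorem 2 chooses its own edge weight. We now show that every positive Laplacian eigenvalue of a given graph can produce the same slow motion, with asynchronous broadcasts allowed.

**Theorem 3** *Let $\mathcal G$ satisfy Assumption 2, and let $\lambda\in\Lambda$. Suppose that*

$$\zeta:=\frac{\kappa\lambda^2}l+\frac{\sqrt N\,\lambda}{\kappa\lambda_2^2}\le\frac1{100},\qquad\text{and put}\qquad\tau_-=\frac{\tau(\lambda)}{\big(1+30\zeta\sqrt{\lambda/\lambda_2}\big)^2}.$$

*There are quadratic costs in dimension $n=N$, satisfying Assumptions 1 and 3, for which some nominal solution has $T(z)\ge\tau_-$. For any $\bar a\ge0$ and $b>1/\tau_-$, there is also an initial state from which every schedule satisfying (8) gives $T(z)\ge\tau_-$.*

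*Proof* Put

$$\kappa_1=\frac\kappa{1+5\zeta},\qquad l_1=\frac l{1+5\zeta^2},\qquad\gamma=\frac1{\kappa_1\lambda},\qquad\gamma_1=\frac2{\kappa_1\lambda_2}.$$

Since $\sqrt N/(\kappa\lambda_2)\le\zeta$, we have $N\gamma_1^2\le5\zeta^2$ and $\gamma<\gamma_1<1$. Let $\phi_1=\mathbf 1_N/\sqrt N$, let $\phi$ be a unit eigenvector of $L$ for $\lambda$, and define

$$G=\phi_1\phi_1^\top+\gamma\phi\phi^\top+\gamma_1(I-\phi_1\phi_1^\top-\phi\phi^\top).$$

Let $n_i$ be the $i$-th column of $\sqrt NG$, and set $\psi_i(x)=\frac{l_1}2\langle n_i,x\rangle^2$. The vector $n_i-\phi_1$ is orthogonal to $\phi_1$ and has norm at most $\sqrt N\gamma_1$. Hence $l_1\|n_i\|^2\le l$, and Assumption 1 holds. As $G$ is invertible, $\mathcal Z^*=\{0\}\times\ker\bar L$.

*Step 1: inverting $H$.* Define $Ux=\mathrm{col}\{\langle n_i,x_i\rangle\}_{i=1}^N$, $U_0=I_N\otimes\phi_1^\top$ and $C=\phi_1\otimes I_N$. Then

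$$UC=G,\quad C^\top C=U_0U_0^\top=I,\quad CC^\top=I-\Pi,\quad\|U-U_0\|\le\sqrt N\gamma_1.$$

On $(\mathcal Z^*)^\perp$, the map $H$ and its inverse are

$$M=\begin{pmatrix}l_1U^\top U+\bar L&\bar L\\-\bar L&0\end{pmatrix},\qquad M^{-1}=D+\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix},$$

where

$$D=\mathrm{diag}\big(l_1^{-1}CG^{-2}C^\top,\ \bar L^\dagger\big),\qquad Y=(CG^{-1}U-I)\bar L^\dagger.$$

This is checked by multiplication, using $UY=0$, $\bar LY=-\Pi$, $\bar LC=0$ and $U^\top G^{-1}C^\top-\bar LY^\top=I$.

Let $Y_0=CG^{-1}U_0\bar L^\dagger=CG^{-1}L^\dagger U_0$. Its nonzero singular values are those of $G^{-1}L^\dagger$. One equals $\kappa_1$, and the others are at most $\kappa_1/2$. The skew-symmetric matrix $S=\begin{pmatrix}0&Y_0\\-Y_0^\top&0\end{pmatrix}$ therefore has the simple eigenvalue $\mathrm i\kappa_1$, at distance at least $\kappa_1/2$ from its other eigenvalues. A unit eigenvector is

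$$v_0=\tfrac1{\sqrt2}\,\mathrm{col}\{C\phi,\ \mathrm iU_0^\top\phi\}.$$

Since $\|G^{-1}\|=\kappa_1\lambda$,

$$\|D\|=\max\Big\{\frac{\kappa_1^2\lambda^2}{l_1},\frac1{\lambda_2}\Big\},\qquad\|Y-Y_0\|\le\frac1{\lambda_2}+\frac{2\sqrt N\lambda}{\lambda_2^2}.$$

Consequently,

$$\|M^{-1}-S\|\le\frac{\kappa_1^2\lambda^2}{l_1}+\frac{4\sqrt N\lambda}{\lambda_2^2}\le5\zeta\kappa_1.$$

In particular $\|M^{-1}\|\le(1+5\zeta)\kappa_1=\kappa$, so Assumption 3 holds globally.

*Step 2: a slow eigenvalue.* By Lemma 1, $M^{-1}$ has an eigenvalue $\omega$ with $|\omega|\ge(1-5\zeta)\kappa_1$. It has a unit eigenvector $v$ whose component orthogonal to $v_0$ has norm at most $12\zeta$. The symmetric part of $M^{-1}$ is $D\succeq0$, so $\operatorname{Re}\omega=v^{\mathsf H}Dv$. Moreover,

$$D_0:=v_0^{\mathsf H}Dv_0=\frac12\Big(\frac{\kappa_1^2\lambda^2}{l_1}+\frac1\lambda\Big)\le\frac{(1+5\zeta)^2\kappa_1^2}{\tau(\lambda)},\qquad\|D\|\le\frac{2\lambda}{\lambda_2}D_0.$$

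The triangle inequality for $\|D^{1/2}\cdot\|$ gives $\operatorname{Re}\omega\le(1+17\zeta\sqrt{\lambda/\lambda_2})^2D_0$. Thus the eigenvalue $\mu=1/\omega$ of $M$ satisfies

$$\operatorname{Re}\mu=\frac{\operatorname{Re}\omega}{|\omega|^2}\le\Big(\frac{1+5\zeta}{1-5\zeta}\Big)^2\frac{\big(1+17\zeta\sqrt{\lambda/\lambda_2}\big)^2}{\tau(\lambda)}\le\frac1{\tau_-}.$$

*Step 3: sampling errors.* Let $\pi$ be a complex linear functional of norm one that vanishes on $\mathcal Z^*$ and satisfies $\pi\circ H=\mu\pi$. By (9) and variation of constants,

$$d(z(t),\mathcal Z^*)\ge|\pi(z(t))|\ge e^{-t\operatorname{Re}\mu}\Big(|\pi(z(0))|-\frac{2\sigma\bar a}{b-\operatorname{Re}\mu}\Big).$$

Choose a real initial state for which the bracket is positive. For the nominal flow, the subtracted term is absent. □

**Corollary 2** *Fix a graph $\mathcal G$ and the parameters of rule (11). Let $T^*_{\mathcal G}$ be the supremum of $T(z)$ over all dimensions, costs and initial states satisfying Assumptions 1 and 3. As $\kappa\to\infty$ and $l/\kappa\to\infty$,*

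$$(1-o(1))\,\tau_{\mathcal G}\le T^*_{\mathcal G}\le(2+o(1))\,\tau_{\mathcal G}.$$

*Proof* For each $\lambda\in\Lambda$, both $\zeta$ and $\kappa/\tau(\lambda)$ tend to zero. In particular, $b>1/\tau_-$ eventually. Apply Lemma 2 and Theorems 1 and 3. □

*Remark 4* The slow motion in both constructions is an oscillation with frequency close to $1/\kappa$. The consensus term damps its energy at a rate close to $1/(\kappa^2\lambda)$, and the costs damp it at a rate close to $\lambda^2/l$. These two rates cannot both be small, and balancing them gives the power $4/3$.

## 5 Example

The simulation in [13] uses a ring, so we evaluate the bounds for the ring on $N$ nodes with unit weights. Here $\lambda_2=4\sin^2(\pi/N)$, and we may take $\sigma=4$. Fix the parameters of rule (11), and let

$$l=1,\qquad\kappa=(2\lambda_2^3)^{-1/2}=\Theta(N^3).$$

Then $\lambda_*=\lambda_2$ and $\tau_*=2/(3\lambda_2^2)$, so $\kappa=o(\tau_*)$. In Theorem 3 with $\lambda=\lambda_2$,

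$$\zeta=\sqrt{\lambda_2/2}+\sqrt{2N\lambda_2}=O(N^{-1/2}).$$

By Theorems 1 and 3, the worst-case time constant on the ring is, as $N\to\infty$,

$$(1+o(1))\,\frac{2^{5/3}}3\kappa^{4/3}=(1+o(1))\,\frac{N^4}{24\pi^4}.$$

For the same data, (1) gives $36\kappa^2\sim9N^6/(32\pi^6)$. Thus both the power $4/3$ and its constant occur with unit weights, degree two and $1$-Lipschitz gradients, in dimension $n=N$.

## 6 Conclusion

For $\kappa\lambda_*\ge101$, we determined the worst-case time constant of the primal-dual algorithm with DETC rule (11) up to an additive $O(\kappa)$. For fixed $l$, $\sigma$ and $b$, it grows as $\frac{2^{5/3}}3l^{1/3}\kappa^{4/3}$, and no synchronous schedule improves this leading term. Quadratic costs attain it.

The lower bounds concern the update law (7), and they do not exclude faster algorithms. Two questions remain open: whether the factor $2$ in Corollary 2 can be removed, and whether asynchronous schedules that violate (8) can be faster in the worst case.
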